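\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\head}[1]{\par\medskip\textit{#1.}\textemdash}

\begin{document}
\title{Crossover of Circular Finite-Range Coulomb Gas Models to Classical Random Matrix Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a finite-range Coulomb gas (FRCG) each of $N$ levels repels only its $d$ nearest neighbors on either side. Pandey, Kumar and Puri found numerically that the classical random matrix statistics emerge as $d$ grows. We prove this for the circular models, for every $\beta>0$, and determine the rate and shape of the crossover. Averages of smooth, polynomially growing functions of finitely many spacings differ from those of the circular $\beta$-ensemble by $O(1/d)$, uniformly in $N$, and the order $1/d$ is attained. For $N=\infty$ and $d\to\infty$, the spacing variance is its classical value plus an explicit crossover function, with an error that vanishes uniformly in the order of the spacing. Its constant term $\gamma(\beta,d)$ has an exact formula for every $d\ge1$ and grows as $(2/\beta\pi^2)\log d$. The limiting spacing distributions are unaffected by a fixed $C^3$ potential if $d=o(N)$, and by a potential of $C^3$ norm $O(d)$ if $d=o(N^{2/3})$.
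\end{abstract}
\maketitle

\head{Introduction} The spectra of many chaotic and disordered systems follow the classical random matrix ensembles, while those of regular or localized systems follow Poisson statistics. Banded random matrices (BRM) and quantum kicked rotors (QKR) pass from one behavior to the other as a parameter is tuned \cite{CMI}. It is therefore useful to have ensembles in which the passage can be followed analytically.

Dyson described the classical eigenvalue distributions as a gas with logarithmic repulsion between all pairs \cite{Dyson}. Keeping only the pairs whose indices differ by at most $d$ gives the FRCG models \cite{PKP,PKP1,PKP2}, also called short-range plasma models \cite{BGS}. For fixed $d$, Bogomolny, Gerland and Schmit used a transfer operator to find the compressibility $1/(\beta d+1)$ and, for $d\le3$, the spacing densities \cite{BGS}. Pandey, Kumar and Puri \cite{PKP} argued that for $d=O(1)$ the fluctuations do not depend on the potential, and that the spacing variance is $n/(\beta d+1)+\gamma(\beta,d)$. They computed $\gamma$ for $d\le2$. For larger $d$, and for the approach to the classical ensembles, they relied on Monte-Carlo calculations \cite{PKP,PKP2}. A heuristic argument for $d$ of order $N$ is given in \cite{PKP1}.

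The infinite-range gas is much better understood. Its local limit is the Sine$_\beta$ process \cite{Sine}, which is now characterized by its free energy and by its Gibbs equations \cite{EHL,Ass,CL}. These characterizations do not give a rate in $d$, and we know of no earlier theorem on the FRCG with $d\to\infty$.

In this paper we prove the crossover for the circular models and all $\beta>0$. Theorem~\ref{t1} gives the optimal rate $1/d$ for smooth local observables, with no relation assumed between $d$ and $N$. Theorem~\ref{t2} gives, at $N=\infty$, the constant $\gamma(\beta,d)$ and the large-$d$ spacing variance at all scales. Theorem~\ref{t3} proves independence of the potential for fixed and for growing $d$, under the growth condition (\ref{cond}).

Several of our tools are borrowed. Convexity in the ordered levels, the Brascamp--Lieb inequality \cite{BL} and the Helffer--Sj\"ostrand representation \cite{HS} have been applied to log and Riesz gases by Erd\H{o}s and Yau \cite{EY} and by Boursier \cite{Bou}, whose methods are the closest to ours. Our integration by parts is a loop equation in the sense of \cite{Joh}. The harmonic approximation for the classical ensembles appears in \cite{AJP}. The additional idea here is to differentiate with respect to the range $d$ and to estimate the derivative one scale at a time.

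\head{FRCG models} Fix $\beta>0$, an integer $N\ge2$ and a real $d\ge1$. Put
\[
\xi=\beta d+1,\qquad k=\lfloor d\rfloor+1,\qquad
w_m=1\ (m<k),\quad w_k=d-\lfloor d\rfloor,\quad w_m=0\ (m>k).
\]
The spacings $s_j>0$ are extended $N$-periodically to $j\in\mathbb Z$, and $\eta_j=s_j-1$. The letter $I$ denotes a finite interval of integers and $m=|I|$ is its length. For any sequence $a$ we write $a_I=\sum_{j\in I}a_j$. A prime on a sum or product means that translates of $I$ by multiples of $N$ are counted once. The joint probability distribution (jpd) of the spacings, Eqs.~(6) and (31) of \cite{PKP}, is
\begin{equation}\label{jpd}
P_{N,d}\propto\delta\Big(\sum_{j=1}^Ns_j-N\Big)\prod_I{}'\,s_I^{\beta w_m}.
\end{equation}
Since $\sum'_{|I|=m}s_I=mN$, its density on the simplex is proportional to $e^{-\En}$, where
\begin{equation}\label{energy}
\En=\beta\sum_I{}'\,w_m\,\phi(s_I/m),\qquad \phi(t)=t-1-\log t\ge0 .
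\end{equation}

We allow $d>N$, so that intervals may wind around the circle. As $d\to\infty$ at fixed $N$, $\En$ increases to a finite limit, because $|\eta_I|\le N$. Hence $P_{N,d}$ converges in total variation to a law $P_{N,\infty}$. For $d=MN$, two levels at distance $Nz$ contribute to (\ref{jpd}) the $\beta$th power of
\[
\prod_{p=0}^{M-1}(p+z)(p+1-z)\ \propto\ z\Big(1-\frac zM\Big)\prod_{p=1}^{M-1}\Big(1-\frac{z^2}{p^2}\Big)\ \longrightarrow\ \frac{\sin\pi z}{\pi}.
\]
Thus $P_{N,\infty}$ is exactly the spacing jpd of the circular $\beta$-ensemble, which is the COE, CUE or CSE for $\beta=1,2,4$.

\head{Fluctuation measures} A \textit{test function} is a $C^2$ function $F(s_1,\dots,s_n)$ on $[0,\infty)^n$ whose derivatives of order at most two grow at most polynomially. We write $\E_{N,d}$ for the average under $P_{N,d}$, and $\E_dF=\lim_{N\to\infty}\E_{N,d}F$. The \textit{spacing variance} is $\sigma_d^2(n-1)=\E_d(s_1+\dots+s_n-n)^2$. The classical statistics correspond to $d=\infty$. We put $L_n=1+\log n$. Constants $C$, including exponents of logarithms, depend only on $\beta$ unless a subscript says otherwise.

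\begin{theorem}\label{t1}
Let $\beta>0$.

(a) For every test function $F$, all $N\ge2$ and all $d\ge1$,
\begin{equation}\label{rate}
|\E_{N,d}F-\E_{N,\infty}F|\le C_F/d .
\end{equation}
The limits $\E_dF$ exist for $1\le d\le\infty$ and obey the same bound.

(b) For every $n\ge1$,
\[
\limsup_{d\to\infty}\Big|\,d\,\big[\sigma_d^2(n-1)-\sigma_\infty^2(n-1)\big]-\frac{2n}{\beta\pi^2}\Big|\le C\sqrt n\,L_n^C .
\]
In particular, the order $1/d$ is attained for each sufficiently large fixed $n$.
\end{theorem}

The shape of the crossover is described by
\[
\Omega(t)=2\int_0^1\frac{1-\cos zt}{z^2}\,dz,\qquad
\Phi(x)=\frac2\pi\int_0^\infty(1-\cos xt)\Big(\frac1{\Omega(t)}-\frac1{\pi t}\Big)dt .
\]
With $\gamma_E$ Euler's constant, we also put
\[
\kappa=\frac2\pi\int_0^\infty\Big(\frac1{\Omega(t)}-\frac1{t^2}-\frac{\mathbf 1_{t>1}}{\pi t}\Big)dt-\frac{2\gamma_E}{\pi^2}.
\]

\begin{theorem}\label{t2}
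Let $\beta>0$.

(a) For fixed $1\le d<\infty$, $\sigma_d^2(n-1)-n/\xi$ converges exponentially fast in $n$ to
\begin{equation}\label{gamma}
\gamma(\beta,d)=\frac2{\xi^2}\Big\{\beta\sum_{I\supset\{0,1\}}w_m\,\E_d[q_I(1-q_I)]+\beta^2\Var_d\sum_{I\supset\{0,1\}}w_mq_I\Big\},
\qquad q_I=\frac{s_{I\cap(-\infty,0]}}{s_I}.
\end{equation}

(b) The quantity
\begin{equation}\label{shape}
\sup_{n\ge1}\Big|\sigma_d^2(n-1)-\sigma_\infty^2(n-1)-\frac1\beta\Phi\Big(\frac{\beta n}\xi\Big)\Big|
\end{equation}
is bounded for $d\ge1$ and tends to zero as $d\to\infty$. Uniformly in $n,d\ge1$,
\begin{equation}\label{uniform}
\sigma_d^2(n-1)=\frac n{\beta d+1}+\frac2{\beta\pi^2}\log\min(n,d)+O(1).
\end{equation}

(c) The classical constant $c_\beta=\lim_{n\to\infty}[\sigma_\infty^2(n-1)-(2/\beta\pi^2)\log n]$ exists, and
\[
\gamma(\beta,d)=\frac2{\beta\pi^2}\log d+c_\beta+\frac\kappa\beta+o(1)\qquad(d\to\infty).
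\]
\end{theorem}

For $\beta=1$ and $d=2$ there is a single $q_I$, of mean $1/2$. The braces in (\ref{gamma}) then equal $1/4$, which recovers the value $\gamma(1,2)=1/18$ of \cite{PKP}. For the value of $c_2$ see \cite{TRK}. By (\ref{uniform}), at large $d$ the mean-field term $n/\xi$ dominates only when $n\gg d\log d$.

\head{Convexity estimates} Unless stated otherwise, $N$ and $d$ are finite, $\E=\E_{N,d}$, and $\|\cdot\|_q$ is the norm of $L^q(P_{N,d})$. On tangent vectors $a$, that is, periodic sequences of zero sum, the Hessian of $\En$ is
\[
H(a)=\beta\sum_I{}'\,w_m\,a_I^2/s_I^2 .
\]
Call $G\in L^2$ \textit{admissible} if it is $C^1$ on the open simplex and all $s_j\partial_jG$ are bounded.

We use two known facts. The first is the Brascamp--Lieb inequality \cite{BL}, valid for a density $e^{-\En}$ with positive Hessian $H$ on an open convex set:
\[
\Var G\le\E\|dG\|_*^2,\qquad \|dG\|_*=\sup\{\partial_aG:H(a)\le1\}.
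\]
If $\partial_aG=\sum'_Iw_mg_Ia_I$ for all tangent $a$, Cauchy--Schwarz gives the first bound below. The second is the special case using only $m=1$:
\begin{equation}\label{BL}
\Var G\le\frac1\beta\sum_I{}'\,w_m\E[g_I^2s_I^2],\qquad
\Var G\le\frac1\beta\sum_{j=1}^N\E(s_j\partial_jG)^2 .
\end{equation}
The second fact is Borell's lemma \cite{Borell}: an affine function $G$ of a log-concave vector has $\|G\|_q\le C_q\|G\|_1$. By shift invariance $\E s_I=m$, so $\|s_I\|_q\le C_qm$.

Define the periodic displacements $u_j$ by $u_{j+1}-u_j=\eta_j$ and $\sum_{j=1}^Nu_j=0$. Their power spectrum is $S(\omega)=N^{-1}\E|\sum_ju_je^{ij\omega}|^2$. We write $\int_\omega$ for $N^{-1}$ times the sum over the nonzero $\omega\in(2\pi/N)\mathbb Z\cap(-\pi,\pi]$. For $N=\infty$ it means $\int_{-\pi}^{\pi}d\omega/2\pi$.

A real even function $M(\omega)$ acts on $u$ as a Fourier multiplier. We put $\check M_j=\int_\omega Me^{ij\omega}$ and
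\[
y[M]=(Mu)_0=\sum_{j=1}^N\check M_ju_j,\qquad\text{so that}\qquad \E\,y[M]\,y[M']=\int_\omega MM'S .
\]
The basic multipliers are
\[
K_m(\omega)=2-2\cos m\omega,\qquad \A=\A_d=K_1+\beta\sum_mw_m\frac{K_m}{m^2}.
\]
We have $K_m\le\min(4,m^2\omega^2)$, and $K_m\asymp m^2\omega^2$ for $m|\omega|\le\pi$. The partial sums of $\sum m^{-1}\sin m\omega$ are uniformly bounded. Hence, for $|\omega|\le\pi$,
\begin{equation}\label{A}
\A\asymp\min(|\omega|,d\omega^2),\qquad |\A'|\le C\min(1,d|\omega|)\le C\A/|\omega| .
\end{equation}
For $d=\infty$ the series sums to $\A_\infty=K_1+\beta(\pi|\omega|-\omega^2/2)$. Finally, let $\lambda_m=(1+m/d)^{1/2}$.

\begin{lemma}\label{l1}
We have $S\le C/\A$, and $\|\eta_I\|_q\le C_q\lambda_mL_m^{1/2}$ for all $q<\infty$.
\end{lemma}

\begin{proof}
Let $b=\sum_mw_mK_m(\omega)/m^2$, so that $b\ge\A/(1+\beta)$. For $f_j=\cos j\omega$ or $\sin j\omega$, summation by parts gives
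\[
b\sum_jf_ju_j=\sum_{j,m}w_mm^{-2}(f_{j+m}-f_j)\,\eta_{[j,j+m)} .
\]
By (\ref{BL}) its variance is at most $C\sum_{j,m}w_mm^{-2}(f_{j+m}-f_j)^2=Cb\sum_jf_j^2$. Thus $S\le C/b$. By (\ref{A}), $\E\eta_I^2=\int_\omega K_mS\le C(L_m+m/d)$. Borell's lemma gives the other moments.
\end{proof}

Call $Q$ \textit{extensive} if it is shift invariant and $C^1$ on the closed simplex, and put $\tau(Q)=(\Var Q/N)^{1/2}$. The next lemma is a weak form of the Helffer--Sj\"ostrand representation.

\begin{lemma}\label{l2}
For extensive $Q$ there is a tangent vector field $v$ such that $\Cov(Q,G)=\tau(Q)\,\E\,\partial_vG$ for all admissible $G$, and
\begin{equation}\label{v}
\|v_j/s_j\|_2\le C,\qquad \|v_I\|_q\le C_q\lambda_m\sqrt m\quad(1\le q<2).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\tau(Q)=1$. By Brascamp--Lieb, $|\Cov(Q,G)|^2\le N\,\E\|dG\|_*^2$. The Riesz representation theorem gives a representing field $v$ with $\E H(v)\le N$. Every shift of $v$ has the same two properties, so by averaging we may take $v$ shift covariant. Then
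\[
\beta\sum_mw_m\|v_{[0,m)}/s_{[0,m)}\|_2^2\le1 .
\]
The term $m=1$ is the first bound in (\ref{v}).

Put $b_m=\|v_{[0,m)}\|_q$. H\"older's inequality gives $\sum_{m\le d}b_m^2/m^2\le C_q$, and stationarity gives $b_m\le b_p+b_{m-p}$. For $2\le m\le k$, averaging over $p$ and applying Cauchy--Schwarz,
\[
b_m\le\frac2{m-1}\sum_{p<m}b_p\le C_q\sqrt m .
\]
For $m>k$, subadditivity gives $b_m\le C_qm/\sqrt d$.
\end{proof}

The following notation keeps track of the size of a function and of its derivative. For an admissible $G$ and a scale $\ell\ge1$, we write $G=O_\ell(a)$ if
\[
\|G\|_q\le C_q\,aL_\ell^C\quad(q<\infty),\qquad
\|\partial_vG\|_q\le C_q\,a\sqrt\ell\,L_\ell^C\quad(q<2)
\]
for every $v$ obeying (\ref{v}). Such a bound remains true when $\ell$ is increased, and $O_{2\ell}$ means the same as $O_\ell$. By H\"older's inequality $O_\ell(a)\,O_\ell(b)=O_\ell(ab)$. By Lemma~\ref{l2},
\begin{equation}\label{cov}
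G=O_\ell(a)\quad\Longrightarrow\quad|\Cov(Q,G)|\le C\tau(Q)\,a\sqrt\ell\,L_\ell^C .
\end{equation}

Lemma~\ref{l1} and (\ref{v}) give $\eta_I=O_m(\lambda_m)$. For a nonempty subinterval $I'\subset I$,
\begin{equation}\label{ratio}
\|v_{I'}/s_{I'}\|_2\le\big\|\max_{j\in I}|v_j/s_j|\big\|_2\le C\sqrt m .
\end{equation}
As $0\le s_{I'}/s_I\le1$, it follows that $s_{I'}/s_I=O_m(1)$. Therefore
\begin{equation}\label{Delta}
\Delta(I',I):=\frac{s_{I'}}{s_I}-\frac{|I'|}m=\frac1m\Big(\eta_{I'}-\frac{s_{I'}}{s_I}\eta_I\Big)=O_m\Big(\frac{\lambda_m}m\Big).
\end{equation}
No negative moments of the spacings are needed, which is why all $\beta>0$ are covered.

\head{The limit $N\to\infty$ at fixed $d$} We follow the transfer operator method of \cite{BGS}. On $(0,\infty)^N$ consider the unconstrained jpd
\begin{equation}\label{iso}
\tilde P_N\propto e^{-\sum_js_j-\En}\propto e^{-\xi\sum_js_j}\prod_I{}'\,s_I^{\beta w_m}.
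\end{equation}
By homogeneity, a sample of $\tilde P_N$ is a sample of $P_{N,d}$ multiplied by an independent gamma variable of mean $1$ and variance $1/(N\xi)$. The two laws therefore have the same local limits.

Cut the ring into blocks of $k$ spacings, except for one block whose length lies in $[k,2k)$. Assign each term of $\En$ to the block in which $I$ starts. The weight (\ref{iso}) is then a cyclic product of kernels $\mathcal K(s,s')$ between adjacent blocks, with $0<\mathcal K\le\exp(-\frac12\sum s_j-\frac12\sum s_j')$.

Jentzsch's theorem \cite{Sch} states that a strictly positive Hilbert--Schmidt kernel has an algebraically simple eigenvalue $\Lambda>0$, with positive left and right eigenfunctions, and that the rest of its spectrum lies in a smaller disk. So $(\mathcal K/\Lambda)^p$ converges exponentially fast to a positive rank-one kernel. The average of a bounded local function is a ratio of traces. Place the exceptional block opposite to the support of the function. It then contributes the same positive factor to both traces in the limit, and the ratio converges.

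The limit law is stationary, and its bounded local functions have exponentially decaying covariances. Since $\|s_j\|_q\le C_q$, the convergence extends to continuous local functions of polynomial growth.

\head{Harmonic approximation} We now show that at each scale the gas responds like a harmonic chain of stiffness $\A$, with a controlled error. Let $1\le\ell\le N/2$ be an integer, and abbreviate $\lambda=\lambda_\ell$. Let $J_-=[-\ell,0)$, $J_+=[0,\ell)$ and $J=J_-\cup J_+$. Define, on $\mathbb Z$,
\[
h=\frac{\mathbf 1_{J_-}-\mathbf 1_{J_+}}\ell,\qquad
\mu=\frac{s_{J_-}-s_{J_+}}{s_J},\qquad
\psi_j=s_j\Big(h_j-\frac\mu\ell\mathbf 1_{j\in J}\Big),
\]
and put $X=X_\ell=\sum_{j\in J}\psi_j\partial_j$. This field dilates one half of $J$ and contracts the other. It is tangent to the simplex because $\psi_J=0$. By (\ref{Delta}), $\mu=2\Delta(J_-,J)=O_\ell(\lambda/\ell)$.

We have $h_j=t_{j+1}-t_j$ for the tent $t_j=(1-|j|/\ell)_+$, whose Fourier transform is $\hat t=K_\ell/(\ell K_1)$.

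\begin{lemma}\label{l3}
There is $r=O_\ell(\lambda/\ell)$ such that, for every $G$ that is $C^1$ on the closed simplex,
\begin{equation}\label{loop}
\E[XG]=\E\big[(y[\hat t\A]+r)\,G\big].
\end{equation}
Up to a term independent of $j$, $Xu_j$ equals $t_j+\varepsilon_j$ for $|j|<\ell$ and vanishes on the rest of the period, where $\varepsilon_j=O_\ell(\lambda/\ell)$.
\end{lemma}

\begin{proof}
Since $\mu$ is homogeneous of degree zero, $X$ has divergence $-2\mu$. Its flow is complete on the open simplex because $|X\log s_j|\le2$. Integration by parts therefore gives $\E[XG]=\E[YG]$, with the bounded function
\[
Y=2\mu+X\En=2\mu+\beta\sum_Iw_m\frac{\psi_I}{s_I}\frac{\eta_I}m .
\]
This sum runs over all intervals of $\mathbb Z$, which accounts for any winding. Summation by parts gives $y[\hat t\A]=\sum_jh_j\eta_j+\beta\sum_Iw_mh_I\eta_I/m^2$. Thus (\ref{loop}) holds with
\[
r=\Big(2\mu-\sum_jh_j\eta_j\Big)+\beta\sum_Iw_m\frac{\eta_I}m\,R_I,
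\]
where
\[
R_I=\frac{\psi_I}{s_I}-\frac{h_I}m
=\frac1\ell\Big[\Delta(I\cap J_-,I)-\Delta(I\cap J_+,I)-\mu\frac{s_{I\cap J}}{s_I}\Big].
\]
The first bracket in $r$ is $O_\ell(\lambda/\ell)$. In the sum we have $m\le k$, so $\lambda_m\le C$ and $\eta_I/m=O_m(1/m)$.

Suppose $m\le\ell$. The $\Delta$ terms vanish unless $I$ straddles an end of $J_-$ or $J_+$. There are $O(m)$ such intervals, each contributing $O_\ell(1/(\ell m^2))$. The $\mu$ term involves $O(\ell)$ intervals, each contributing $O_\ell(\lambda/(\ell^2m))$. The total for length $m$ is $O_\ell(\lambda/(\ell m))$, and the sum over $m\le\ell$ costs one logarithm.

Suppose $\ell<m\le k$, so that $\lambda\le C$. If $I$ contains $J$ or misses it, then $\psi_I=h_I=0$. This leaves $O(\ell)$ intervals. For these, (\ref{Delta}) gives $s_{I\cap J}/s_I=O_m(\ell/m)$, and so $R_I=O_m(1/(\ell m))$. The total for length $m$ is $O_m(m^{-2})$. Since
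\[
\sum_{m>\ell}m^{-2}L_m^C\le C\ell^{-1}L_\ell^C,\qquad
\sum_{m>\ell}m^{-3/2}L_m^C\le C\ell^{-1/2}L_\ell^C,
\]
these terms also add up to $O_\ell(1/\ell)$.

Finally, up to a common term, $Xu_j=\psi_I$ with $I=[-\ell,j)$. For $|j|<\ell$,
\[
\varepsilon_j=\psi_I-h_I=\ell^{-1}(\eta_{I\cap J_-}-\eta_{I\cap J_+}-\mu s_I)=O_\ell(\lambda/\ell).\qedhere
\]
\end{proof}

From now on $\ell$ runs over $1,2,4,\dots$. Choose a smooth even $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,\pi/2]$ and supported in $(-\pi,\pi)$. On $[-\pi,\pi]$ put $\chi_1(\omega)=1-\chi(2\omega)$ and $\chi_\ell(\omega)=\chi(\ell\omega)-\chi(2\ell\omega)$ for $\ell\ge2$. These functions are nonnegative and sum to $1$ for $\omega\ne0$.

The support of $\chi_\ell$ lies in $\pi/4\le\ell|\omega|\le\pi$. Hence $\int_\omega\chi_\ell\le C/\ell$, and only $\ell\le N/2$ contribute at finite $N$. On this support,
\begin{equation}\label{shell}
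K_\ell\asymp1,\qquad \hat t\asymp\ell,\qquad \A\asymp\frac1{\ell\lambda^2},\qquad K_k\le\frac C{\lambda^4},
\end{equation}
and the logarithmic derivatives of $K_\ell$, $\hat t$ and $\A$ are $O(\ell)$.

\begin{lemma}\label{l4}
$\int_\omega\chi_\ell\,|S-1/\A|\le C\lambda_\ell^4L_\ell^C/\ell$.
\end{lemma}

\begin{proof}
Let $M=\chi_\ell\operatorname{sgn}(S-1/\A)/(\hat t\A)$. By (\ref{shell}) and Lemma~\ref{l1}, $|\check M_j|\le C\lambda^2/\ell$ and $\|y[M]\|_2\le C\lambda^3$. Take $G=y[M]$ in (\ref{loop}), and use $\sum_j\check M_j=0$ and $\sum_j\check M_jt_j=\int_\omega M\hat t$. This gives
\[
\int_\omega M\hat t\,(\A S-1)=\sum_{|j|<\ell}\check M_j\,\E\varepsilon_j-\E\big[r\,y[M]\big].
\]
The left side is the quantity to be bounded. By Lemma~\ref{l3}, the right side is at most $C\lambda^4L_\ell^C/\ell$.
\end{proof}

\head{Crossover to the classical ensembles} For fixed extensive $Q$, the average $\E Q$ is continuous in $d$ and smooth between consecutive integers. A direct estimate of its derivative has order $d^{-3/2}$, up to logarithms. Lemma~\ref{l3} allows us to reach $d^{-2}$.

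\begin{lemma}\label{l5}
Let $Q$ be extensive and let $d$ be a non-integer. Put $y_\ell=y[K_k\chi_\ell/(\hat t\A)]$. Then $y_\ell=O_\ell(1/\lambda_\ell)$, and
\begin{align}
N^{-1}|\partial_d\E Q|&\le C\tau(Q)\,k^{-3/2}L_k^C,\label{crude}\\
N^{-1}\partial_d\E Q&=-\frac\beta{2k^2}\sum_{\ell\le N/2}\E[y_\ell\,X_\ell Q]+O\big(\tau(Q)/k^2\big).\label{fine}
\end{align}
\end{lemma}

\begin{proof}
Fix $I$ of length $k$. By (\ref{energy}) and shift invariance, $N^{-1}\partial_d\E Q=-\beta\Cov(Q,\phi(s_I/k))$. We have
\[
\partial_v\Big(\phi(s_I/k)-\frac{\eta_I^2}{2k^2}\Big)=-\frac{\eta_I^2}{k^2}\frac{v_I}{s_I}
=-\frac{\eta_I^2}{k^3}\Big(v_I-\eta_I\frac{v_I}{s_I}\Big).
\]
Lemmas~\ref{l1} and \ref{l2} and (\ref{ratio}) therefore give
\begin{equation}\label{quad}
N^{-1}\partial_d\E Q=-\frac\beta{2k^2}\Cov(Q,\eta_I^2)+O\big(\tau(Q)k^{-5/2}L_k^C\big).
\end{equation}
As $\eta_I^2=O_k(1)$, (\ref{crude}) follows from (\ref{cov}).

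We next bound $y_\ell$. Let $f$ be a periodic $C^1$ function supported in $|\omega|\le\pi/\ell$, with $|f|\le a$ and $|f'|\le a\ell$. Cauchy--Schwarz with the weight $1+j^2/\ell^2$ and Parseval's identity show that its Fourier coefficients have absolute sum at most $Ca$. Restricting $f$ to the frequency grid periodizes the coefficients and does not increase this sum.

Put $M'=K_k\chi_\ell/(K_\ell\hat t\A)$. If $\ell\le k$, apply this bound to $\chi_\ell/(K_\ell\hat t\A)$ with $a=C$. Multiplication by $K_k$ then costs a factor of at most $4$. If $\ell>k$, apply it to $M'$ itself with $a=C\lambda^{-2}$, using (\ref{shell}) and $|K_k'|\le Ck^2/\ell$. In both cases $\sum_j|\check M_j'|\le C\lambda^{-2}$. The same bound holds for $M=K_\ell M'$, and
\[
y_\ell=y[M]=\sum_j\check M'_j\,(\eta_{[j-\ell,j)}-\eta_{[j,j+\ell)})=O_\ell(1/\lambda).
\]

By shift invariance, $\Cov(Q,y[M_1]y[M_2])=N^{-1}\Cov(Q,\sum_ju_j(M_1M_2u)_j)$ depends only on the product $M_1M_2$. The covariance with $\eta_I^2$ corresponds in the same way to the multiplier $K_k$. Hence
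\[
\Cov(Q,\eta_I^2)=\sum_{\ell\le N/2}\Cov\big(Q,\,y_\ell\,y[\hat t\A]\big).
\]
By (\ref{loop}) with $G=(Q-\E Q)y_\ell$, the term with index $\ell$ equals
\[
\E[y_\ell X_\ell Q]+\Cov(Q,\,X_\ell y_\ell-ry_\ell).
\]
Up to an additive constant, $X_\ell y_\ell-ry_\ell=\sum_{|j|<\ell}\check M_j\varepsilon_j-ry_\ell=O_\ell(1/\ell)$. By (\ref{cov}), the last covariance is at most $C\tau(Q)\ell^{-1/2}L_\ell^C$ in absolute value. This is summable over dyadic $\ell$, so (\ref{quad}) gives (\ref{fine}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(a)]
Take $Q=\sum_{j=1}^NF(s_{j+1},\dots,s_{j+n})$. Put $g_i=s_i\partial_iQ$ and
\[
\Gamma=\|g_0\|_4+\sum_{j=1}^N\|s_j\partial_jg_0\|_2 .
\]
The function $g_0$ involves at most $2n-1$ spacings, so $\Gamma\le C_F$ uniformly in $N$ and $d$. By (\ref{BL}), $\tau(Q)\le C\Gamma$.

We have $\ell X_\ell Q=g_{J_-}-g_{J_+}-\mu g_J$. The difference $g_{J_-}-g_{J_+}$ has mean zero. By (\ref{BL}) and shift invariance, its variance is at most
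\[
\beta^{-1}\sum_j\Big(\sum_{i\in J}\|s_j\partial_jg_i\|_2\Big)^2\le2\beta^{-1}\ell\,\Gamma^2 .
\]
Thus $\|X_\ell Q\|_2\le C\Gamma(\ell^{-1/2}+\lambda L_\ell^C/\ell)$, and
\begin{equation}\label{tail}
|\E[y_\ell X_\ell Q]|\le C\,\Gamma\,\ell^{-1/2}L_\ell^C .
\end{equation}
Now (\ref{fine}) gives $|\partial_d\E_{N,d}F|\le C\Gamma/d^2$, and integration from $d$ to $\infty$ proves (\ref{rate}).

We have shown that $\E_{N,d}F$ converges as $N\to\infty$ for each finite $d$. Since (\ref{rate}) is uniform in $N$, $\E_{N,\infty}F$ converges too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(b)]
Let $d\ge n$ and $F=\eta_{[1,n]}^2$. Then $Q=\sum_ju_j(K_nu)_j$ and $g_i=2s_i\sum_{I\ni i,\,|I|=n}\eta_I$, so $\Gamma\le Cn^3$. By (\ref{cov}),
\[
\tau(Q)^2=\Cov(Q,F)\le C\tau(Q)\sqrt n\,L_n^C ,
\]
whence $\tau(Q)\le C\sqrt n\,L_n^C$. Lemma~\ref{l3} gives $X_\ell Q=2y[\hat tK_n]+2\sum_{|j|<\ell}\varepsilon_j(K_nu)_j$. Therefore
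\[
\E[y_\ell X_\ell Q]=2\int_\omega\chi_\ell\frac{K_kK_n}{\A}\,S+O(L_\ell^CL_n).
\]
We use this for $\ell\le n^8$. For $\ell>n^8$ the left sides sum to $O(1)$ by (\ref{tail}). So do the integrals, each of which is at most $Cn^2/\ell$ by (\ref{shell}) and Lemma~\ref{l1}.

By Lemma~\ref{l4} and (\ref{shell}), replacing $S$ by $1/\A$ in all these integrals costs at most
\[
C\sum_\ell\lambda_\ell^2\min(1,n^2/\ell^2)L_\ell^C\le CL_n^C ,
\]
where we used $\lambda_\ell^2\le1+\ell/n$. Since $\partial_d\A=\beta K_k/k^2$, Eq.~(\ref{fine}) becomes
\[
\partial_d\Big(\E_{N,d}F-\int_\omega\frac{K_n}{\A_d}\Big)=O\big(\sqrt n\,L_n^C/d^2\big).
\]
Integrating from $d$ to $\infty$ and letting $N\to\infty$, we obtain
\[
\sigma_d^2(n-1)-\sigma_\infty^2(n-1)=\int_\omega K_n\Big(\frac1{\A_d}-\frac1{\A_\infty}\Big)+O\big(\sqrt n\,L_n^C/d\big).
\]

The function $d(\A_\infty-\A_d)$ is bounded and tends to $2\beta$ for $\omega\ne0$. By (\ref{A}), $0\le d(1/\A_d-1/\A_\infty)\le C/\omega^2$. By dominated convergence, $d$ times the integral tends to $2\beta\int_\omega K_n/\A_\infty^2$. Finally $\A_\infty^{-2}=(\beta^2\pi^2K_1)^{-1}+O(1/|\omega|)$ and $\int_\omega K_n/K_1=n$. So this limit is $2n/(\beta\pi^2)+O(L_n)$.
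\end{proof}

\head{Exact results for fixed $d$} We prove Theorem~\ref{t2}(a). Now let $J=\{1,\dots,n\}$, and put
\[
p_I=\frac{s_{I\cap J}}{s_I},\qquad \bar p_I=\frac{|I\cap J|}m,\qquad D=\beta\sum_Iw_m(p_I-\bar p_I).
\]
For each $m$, at most $2m$ intervals contribute to $D$.

Consider the dilation $X=\sum_{j\in J}s_j\partial_j$ in the ensemble (\ref{iso}), with $N\ge n+2k$. Since $\sum_Iw_m\bar p_I=dn$, integration by parts gives $\tilde\E[XG]=\tilde\E[(\xi\eta_J-D)G]$. Take $G=\xi\eta_J+D$, use $Xp_I=p_I(1-p_I)$ and $\tilde\E s_J=n$, and let $N\to\infty$. We get the exact relation
\begin{equation}\label{exact}
\xi^2\sigma_d^2(n-1)=\xi n+\beta\sum_Iw_m\,\E_d[p_I(1-p_I)]+\E_dD^2 .
\end{equation}

For $n\ge k$ no contributing interval straddles both ends of $J$. The middle term is then twice the first term in the braces of (\ref{gamma}). Also $D=B_n-B_0$, where $B_0=\beta\sum_{I\supset\{0,1\}}w_mq_I$ and $B_n$ is its translate by $n$. These are bounded local functions, so $\E_dD^2\to2\Var_dB_0$ exponentially fast. This proves (\ref{gamma}).

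\head{Spacing variance for large $d$} We prove Theorem~\ref{t2}(b) and (c) in three steps.

First we show that the power spectra converge. At finite $N$, take $Q=\sum_j\eta_j(M\eta)_j$ with $M$ real and even, so that $\E Q/N=\int_\omega MK_1S$. By (\ref{BL}), Borell's lemma and the bound $K_1S\le C$,
\[
\tau(Q)^2\le C\|(M\eta)_0\|_2^2\le C\int_\omega M^2 .
\]
Integrating (\ref{crude}) and optimizing over $M$ gives
\begin{equation}\label{L2}
\int_\omega K_1^2\,(S_d-S_\infty)^2\le CL_d^C/d ,
\end{equation}
where the subscript shows the range. Lemmas~\ref{l1} and \ref{l4} extend to $d=\infty$, with $\lambda_\ell=1$, by taking the limit at fixed $N$.

As $N\to\infty$, the covariances $\E\eta_0\eta_j$ converge. So the measures $K_1S_d$ on the frequency grid converge weakly. The limit has a bounded density, which we again write as $K_1S_d$. Testing against continuous functions shows that Lemma~\ref{l4} and (\ref{L2}) remain true at $N=\infty$. We take $N=\infty$ for the rest of this section.

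Second, we linearize (\ref{exact}). This is needed because Lemma~\ref{l4} alone is too weak at the lowest frequencies. Let $A=\A_d/K_1$. It is a trigonometric polynomial, and for finitely supported $a$,
\[
\sum_ja_j(Ab)_j=\sum_ja_jb_j+\beta\sum_Iw_m\frac{a_Ib_I}{m^2}.
\]
Consequently, for every sequence $b$,
\begin{equation}\label{lin}
\beta\sum_I\frac{w_m}m\,(b_{I\cap J}-\bar p_Ib_I)=\big((\xi-A)b\big)_J .
\end{equation}
By (\ref{Delta}),
\[
p_I-\bar p_I=\frac{\eta_{I\cap J}-\bar p_I\eta_I}m-(p_I-\bar p_I)\frac{\eta_I}m .
\]
The two terms on the right have $L^2$ norms at most $CL_m^C/m$ and $CL_m^C/m^2$. Summing over the contributing intervals, $D$ differs from $((\xi-A)\eta)_J$ by $O(L_d^C)$ in $L^2$, and both have norm $O(dL_d^C)$. Hence
\[
\E_dD^2=\int_\omega K_n(\xi-A)^2S_d+O(dL_d^C).
\]
Replacing $p_I$ by $\bar p_I$ in the middle term of (\ref{exact}) also costs $O(dL_d^C)$. By (\ref{lin}) with $b=\mathbf 1_J$, that term then becomes $\int_\omega(\xi-A)K_n/K_1$. We now use the identity
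\[
\frac1A=\frac1\xi+\frac{\xi-A}{\xi^2}+\frac{(\xi-A)^2}{\xi^2A}.
\]
It turns (\ref{exact}) into
\begin{equation}\label{split}
\sigma_d^2(n-1)=\int_\omega\frac{K_n}{\A_d}+\int_\omega K_ne_d+O(L_d^C/d),\qquad
e_d=\Big(1-\frac A\xi\Big)^2\Big(S_d-\frac1{\A_d}\Big),
\end{equation}
uniformly in $n$. For $d=\infty$ this holds with no error and with $e_\infty=S_\infty-1/\A_\infty$.

We have $0\le1-A/\xi\le C\min(1,d^2\omega^2)$, which is at most $C\lambda_\ell^{-4}$ on the support of $\chi_\ell$. Lemma~\ref{l4} therefore gives $\int_\omega\chi_\ell|e_d|\le CL_\ell^C/\ell$ for all $1\le d\le\infty$. This bound is summable over dyadic $\ell$. On the support of each $\chi_\ell$, (\ref{L2}) shows that $e_d\to e_\infty$ in $L^1$. Thus
\begin{equation}\label{L1}
\int_\omega|e_d|\le C,\qquad \int_\omega|e_d-e_\infty|\to0\quad(d\to\infty).
\end{equation}

Third, we evaluate the harmonic term. Put $d_*=\xi/\beta$ and $x=n/d_*$. The substitution $t=d_*\omega$ gives
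\[
\int_\omega K_n\Big(\frac1{\A_d}-\frac1{\A_\infty}\Big)=\frac2{\pi\beta}\int_0^\infty(1-\cos xt)\,G_d(t)\,dt,
\]
where
\[
G_d(t)=\frac\beta{d_*}\Big(\frac1{\A_d(t/d_*)}-\frac1{\A_\infty(t/d_*)}\Big)\mathbf 1_{t<\pi d_*}.
\]
By convergence of Riemann sums, $G_d(t)\to G(t):=1/\Omega(t)-1/(\pi t)$ for each $t>0$.

For $t\ge1$, (\ref{A}) and $0\le\A_\infty-\A_d\le C/d$ give $0\le G_d\le C/t^2$. For $t\le1$ we use $\A_d=\xi\omega^2+O(d^3\omega^4)$ and $1/\A_\infty=1/(\beta\pi|\omega|)+O(1)$, and get $G_d=t^{-2}-(\pi t)^{-1}+O(1)$. The limit $G$ obeys the same estimates. So $|G_d-G|\le C\min(1,t^{-2})$, and $\int|G_d-G|\,dt$ is bounded and tends to zero. With (\ref{split}) and (\ref{L1}), this proves the assertion on (\ref{shape}).

Recall that
\[
\frac2\pi\int_0^\infty\frac{1-\cos xt}{t^2}\,dt=x,\qquad
\int_0^1\frac{1-\cos xt}t\,dt=\log x+\gamma_E+o(1)\quad(x\to\infty).
\]
The function $S_\infty-1/(\beta\pi|\omega|)$ is integrable by (\ref{L1}). The Riemann--Lebesgue lemma then shows that $c_\beta$ exists. The same lemma gives
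\[
\Phi(x)=x-\frac2{\pi^2}\log x+\kappa+o(1)\qquad(x\to\infty),
\]
and $\Phi$ is bounded on bounded sets. Inserting these facts into (\ref{shape}) proves (\ref{uniform}). Letting $n\to\infty$ inside (\ref{shape}) proves part (c). This completes the proof of Theorem~\ref{t2}.

\head{Universality} We turn to the model with chord distances and a potential, Eqs.~(1) and (2) of \cite{PKP}. Let $1\le d\le(N-1)/2$. The cyclically ordered eigenangles, with indices taken modulo $N$, have the jpd
\begin{equation}\label{Vmodel}
P^V\propto\prod_{j=1}^N\Big(e^{-\beta V(\theta_j)}\prod_m|e^{i\theta_{j+m}}-e^{i\theta_j}|^{\beta w_m}\Big).
\end{equation}
Let $\bar\rho$ be the probability density proportional to $e^{-\beta V/\xi}$. The unfolded spacings are $s_j=N\int_{\theta_j}^{\theta_{j+1}}\bar\rho$. We write $\|V\|$ for the $C^3$ norm on the circle.

\begin{theorem}\label{t3}
Let $\beta>0$. Let $d\in[1,(N-1)/2]$ and $V$ depend on $N$, with
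\begin{equation}\label{cond}
\|V\|=O(d),\qquad d^2\|V\|=o(N^2).
\end{equation}
For every compactly supported test function $F$, as $N\to\infty$,
\[
\frac1N\sum_{j=1}^NF(s_{j+1},\dots,s_{j+n})-\E_{N,d}F\longrightarrow0
\]
in probability under $P^V$. Hence the spectral average tends to $\E_dF$ if $d$ is fixed, and to the classical value $\E_\infty F$ if $d\to\infty$, however slowly.
\end{theorem}

Condition (\ref{cond}) allows $V=0$ with any such $d$, and a fixed $V$ with $d=o(N)$. It also allows $\|V\|$ of order $d$, the size at which $\bar\rho$ can stay non-uniform, with $d=o(N^{2/3})$.

\begin{proof}
Here constants may also depend on the bound for $\nu=\|V\|/d$. Write $\theta=\varphi(\alpha)$, where $\alpha=2\pi\int_0^\theta\bar\rho$. Then $\varphi'\asymp1$ and $\|\varphi'-1\|_{C^2}\le C\nu$. The function
\[
g(\alpha,\alpha')=\log\frac{|e^{i\varphi(\alpha)}-e^{i\varphi(\alpha')}|}{|e^{i\alpha}-e^{i\alpha'}|\sqrt{\varphi'(\alpha)\varphi'(\alpha')}}
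\]
has $C^2$ norm at most $C\nu$, is symmetric, and vanishes on the diagonal. Hence $|g|\le C\nu(\alpha-\alpha')^2$.

In the variables $\alpha_j$, the interaction, the Jacobian and the potential give the powers $\beta d$, $1$ and $-\xi$ of $\varphi'(\alpha_j)$. These cancel, as observed in \cite{PKP,PKP1}. It remains to control what is left over. Relative to $P_{N,d}$ and an independent uniform $\alpha_1$, the law $P^V$ has density $e^T/\E e^T$, where $T=T_1+T_2$ and
\[
T_1=\beta\sum_I{}'\,w_m\big[f(s_I/N)-f(m/N)\big],\qquad
T_2=\beta\sum_{j,m}w_m\,g(\alpha_j,\alpha_{j+m}),\qquad
f(z)=\log\frac{\sin\pi z}{\pi z}.
\]

Since $f$ is concave, $T_1\le0$. Only lengths $m\le N/2$ occur. By Lemma~\ref{l1} with $q=4$ and a union bound, all the corresponding $|\eta_I|$ are at most $N/4$ with probability tending to one. On that event Taylor's formula gives $-T_1\le CN^{-2}\sum'_Iw_m\eta_I^2$, because the linear terms cancel. The right side has mean $O(L_N)$. So $T_1\ge-\sqrt N$ with probability tending to one.

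For $T_2$, we use $s_I\le N$ and $t\le C\phi(t)$ for $t\ge2$. These give $s_I^2\le4m^2+CNm\,\phi(s_I/m)$. Therefore
\[
|T_2|\le C\nu\Big(\frac{d^3}N+\frac dN\En\Big)\le\epsilon_N(N+\En).
\]
Here $\epsilon_N\to0$, since $\nu d^3/N^2\to0$ and $(\nu d/N)^2\le C\nu d^3/N^2$.

The energy $\En$ is convex and vanishes at $s\equiv1$, so $\En((s+1)/2)\le\En(s)/2$. The change of variables $s\mapsto(s+1)/2$ then gives $\E e^{\En/2}\le2^N$. In particular $\En\le2N$ with probability tending to one. Combining these bounds,
\[
\E e^{2T}\le e^{o(N)},\qquad \E e^T\ge e^{-o(N)}.
\]
By Cauchy--Schwarz, an event that is exponentially unlikely in $N$ under $P_{N,d}$ is also exponentially unlikely under $P^V$.

Finally let $Q=\sum_jF(s_{j+1},\dots,s_{j+n})$. Since $F$ has compact support, $|s_j\partial_jQ|\le C_F$ and $|\partial_a^2Q|\le C_FH(a)$. For $|z|\le z_F$, with $z_F>0$ independent of $N$ and $d$, the Hessian of $\En-zQ$ is therefore at least $H/2$. The Brascamp--Lieb inequality for this tilted law gives $\partial_z^2\log\E e^{zQ}\le C_FN$. By Chernoff's bound, the event $|Q-\E Q|>\epsilon N$ is exponentially unlikely for each $\epsilon>0$. This proves the convergence in probability. The last assertion follows from Theorem~\ref{t1}(a).
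\end{proof}

\head{BRM and QKR} In \cite{PKP} a BRM of bandwidth $b$, and likewise a QKR, is matched numerically with the FRCG of range $d=b^2/N$. We prove nothing about these two systems, but our results suggest a test of the correspondence. The nonlinear sigma model predicts that corrections to the classical local statistics begin at second order in the inverse conductance \cite{KM}, which here means order $(N/b^2)^2$. By Theorem~\ref{t1}(b), the FRCG correction has order $1/d$. If that prediction applies to the spacing variance, the correspondence can only be approximate at large $d$.

\head{Conclusion} For every $\beta>0$, the circular FRCG models form a single family that ends, at $d=\infty$, in the classical circular ensemble. Differentiating along this family shows that smooth local spacing statistics approach their classical values at the optimal rate $1/d$, uniformly in $N$. The same estimates give the crossover function $\Phi$ for the spacing variance and the large-$d$ behavior of $\gamma(\beta,d)$. We have not treated the number variance, the ensembles on the real line, or potentials outside the range (\ref{cond}).

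\end{document}
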